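# Exact and Minimax-Optimal Learning under Distributional Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Taturyan, Laclau and Clémençon proposed to minimize risk while keeping the prediction rate near a target under all changes of the group proportions. Their guarantees concern a surrogate problem, require strict feasibility, and allow the constraint to be exceeded. We solve the original problem, over all measurable predictors and for every budget $\delta\ge0$. Our predictor does not use the sensitive attribute. Averaged over the calibration data, it meets the constraint exactly, for every distribution and sample size, even when $\delta=0$. With high probability, the realized predictor has constraint value at most $\max\{\delta,\tilde O(1/n)\}$. We bound its excess risk end to end. For two groups at total variation distance at least $\kappa_0$ and $\beta$-smooth regression functions, we show that the minimax classification rate from $N$ observations is $\min\{1,N^{-\beta/(2\beta+d)}/(\sqrt\delta+\kappa_0)\}$, and that our exact procedure attains it. The construction also gives exact finite-sample demographic parity, equal opportunity and equalized odds.

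## 1 Introduction

A classifier is often used on a population whose demographic composition differs from that of its training data. Taturyan, Laclau and Clémençon [1] showed that group fairness amounts to insensitivity to such changes. They proposed to minimize risk subject to $\mathcal C_\Pi(h;t)\le\delta$, where $\mathcal C_\Pi$ is the mean squared deviation of the prediction rate from a target $t$ over random compositions.

Their main theorem analyses mixtures of reweighted predictors. Under strict feasibility, it bounds the constraint by $(\sqrt\delta+\delta_n)^2+\delta_m$, where $\delta_n$ is a sampling error and $\delta_m$ a discretization error. It compares the linearized risk with that of the best such mixture. A direct solution of the original problem, with end-to-end guarantees, is left open there.

Two difficulties arise. The mixtures must be rich enough to approach the constrained Bayes predictor. Also, the usual way to avoid violating a constraint is to tighten it, which is impossible when the budget is below the sampling error. We handle the first by duality. For the second we use a determinant of stopped sums, whose mean vanishes in every group.

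**Contributions.** We define exact stability of a learning procedure and a radius $\kappa$ that replaces strict feasibility (Section 2). We construct an exactly stable procedure and strengthen the four conclusions of the main theorem of [1], for any number of groups (Theorem 1). We bound its risk against all measurable predictors, with faster rates for the squared loss or under a margin condition (Theorem 2). Matching lower bounds are given in Section 4. The Supplementary Material contains the proofs and the extension to equalized odds.

**Related works.** The closest results for the *unaware* setting, where the group is not observed at prediction time, are those of Hou and Zhang [3]. They control the classical fairness gaps with high probability and without distributional assumptions, provided the tolerance is not too small: their algorithm subtracts a term of order $n^{-1/2}$ from it. For two groups they prove minimax optimality up to logarithms. They also discovered that the error in predicting the group is amplified by a Lagrange multiplier, a mechanism our lower bound uses. The post-processing method of [4] assumes Slater's condition, and its guarantees depend on the quality of estimated constraint functions. The online method of [6] dispenses with Slater's condition, but only bounds the violation. The extension of [1] to ranking [2] keeps strict feasibility and the same form of guarantee.

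Chzhen and Schreuder [5, Theorem 7.2] obtain exact demographic parity, averaged over the calibration sample, with a predictor that uses the group of the test point. To our knowledge, no consistent procedure with such a guarantee was known in the unaware setting, or for equal opportunity and equalized odds.

Several of our ingredients are standard: plug-in Lagrangian rules [3, 4, 10], mixtures of best responses [7], a separate sample for the constraints [8], tightened constraints [9], and margin arguments [13]. Determinants are used to remove bias in regression by volume sampling [11]. Exact sampling from unknown distributions through algebraic identities is the subject of Bernoulli factories [12], which may use an unbounded number of draws. Our sample size is fixed.

**Notation.** We write $[k]=\{1,\dots,k\}$, $\Delta_k$ for the simplex, $\mathbf e_j$ for coordinate vectors, and $Pf=\int f\,dP$. For functions, $\|\cdot\|_p$ is the norm of $L^p(P_X)$, and $p'$ is the exponent conjugate to $p$. We set $1/0=\infty$ and $0^0=1$.

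## 2 Defining exact stability

### 2.1 Background and preliminaries

Let $(X,G,Y)\sim\mathcal D$ take values in $\mathcal X\times[k]\times\{0,1\}$, and let $\eta(x)=\mathbb P(Y=1\mid X=x)$. Let $\mathcal H$ be the set of all measurable $h:\mathcal X\to[0,1]$. The value $h(x)$ is a score, or the probability of predicting $\hat Y=1$.

*Cell $j$* is the event $\{G=j\}$ for demographic parity (DP) and $\{G=j,Y=1\}$ for equal opportunity (EO). Cells have positive probability. We denote by $P_j$ the law of $X$ in cell $j$ and put $w_j=dP_j/dP_X$. Under the composition $\pi\in\Delta_k$, the prediction rate is $\Phi(h;\pi)=\sum_j\pi_jP_jh$.

Fix a target $t\in(0,1)$ and put $\underline t=\min(t,1-t)$. Fix a law $\Pi$ on $\Delta_k$ such that $\Sigma=\mathbb E_\Pi[\pi\pi^\top]$ is invertible. Define
$$\Gamma(h)=(P_jh-t)_{j\in[k]},\qquad \|v\|=\sqrt{v^\top\Sigma v},\qquad \|v\|_*=\sqrt{v^\top\Sigma^{-1}v}.$$
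Then $\|v\|\le\|v\|_\infty$, and the constraint functional of [1] is
$$\mathcal C_\Pi(h;t)=\mathbb E_{\pi\sim\Pi}(\Phi(h;\pi)-t)^2=\|\Gamma(h)\|^2.$$
Since $\Sigma$ is known, there is no need to sample from $\Pi$. The case treated in [1] is $k=2$. There, with $\bar\pi=\mathbb E_\Pi\pi$ and $\sigma^2=\operatorname{Var}_\Pi(\pi_2)$,
$$\|v\|^2=\langle\bar\pi,v\rangle^2+\sigma^2(v_2-v_1)^2,\quad \|\mathbf e_2-\mathbf e_1\|_*=\frac1\sigma,\quad \|\pi\|_*^2=1+\frac{(\pi_2-\bar\pi_2)^2}{\sigma^2}.\tag{1}$$

The following assumption, also made in [1], is in force throughout.

**Assumption 1.** For $y\in\{0,1\}$, the loss $\ell(\cdot,y):[0,1]\to[0,1]$ is convex and $L$-Lipschitz.

Let $R(h)=\mathbb E\,\ell(h(X),Y)$. For $\delta\in[0,1]$ and $\varepsilon=\sqrt\delta$, the problem is
$$\nu(\varepsilon)=\min\{R(h):h\in\mathcal H,\ \|\Gamma(h)\|\le\varepsilon\}.\tag{$\mathcal P$}$$
In the weak topology of $L^2(P_X)$, the set $\mathcal H$ is compact, $\Gamma$ is continuous and $R$ is lower semicontinuous. Hence a minimizer $h^\star$ exists, and $\Gamma(\mathcal H)$ is compact and convex.

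### 2.2 Stability of a learning procedure

**Definition 1 (Exact stability).** For a procedure with output $\hat h$, let $\bar h(x)=\mathbb E[\hat h(x)]$, the expectation being over the sample. The procedure is *exactly $\delta$-stable* if $\mathcal C_\Pi(\bar h;t)\le\delta$ for every $\mathcal D$.

For $\delta=0$, this says that a new individual from any cell is accepted with probability exactly $t$. As in conformal prediction, the probability includes the draw of the sample. Proposition 3 shows that this averaging cannot be removed. The constant predictor $t$ is exactly stable, so the difficulty is to be nearly optimal as well.

**Definition 2 (Steering radius).** For a compact convex $S\ni0$, let $\operatorname{rad}(S)$ be the largest $r\ge0$ with $\{v:\|v\|\le r\}\subset S$. Set
$$\kappa=\operatorname{rad}(\Gamma(\mathcal H)),\qquad b=\varepsilon+\kappa.$$

The radius measures how far the group rates can be moved, in every direction, using $X$ alone. Note that $b\le2$.

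**Proposition 1.** We have $\kappa>0$ if and only if $P_1,\dots,P_k$ are linearly independent. For $k=2$,
$$\tfrac12\,\underline t\,\sigma\,\mathrm{TV}(P_1,P_2)\le\kappa\le\sigma\,\mathrm{TV}(P_1,P_2).$$

## 3 Methodology: mixtures with a determinant correction

### 3.1 Problem formulation

**Mixtures.** A *dictionary* is a list $\mathcal F=(h_1,\dots,h_K)$ in $\mathcal H$ that contains the constant $t$. It may be trained on independent data, on which we condition. For $\alpha\in\Delta_K$, put $h_\alpha=\sum_l\alpha_lh_l$ and $\overline R(\alpha)=\sum_l\alpha_lR(h_l)\ge R(h_\alpha)$. Define
$$\nu_{\mathcal F}(\varepsilon)=\min\{\overline R(\alpha):\|\Gamma(h_\alpha)\|\le\varepsilon\},\qquad \kappa_{\mathcal F}=\operatorname{rad}\{\Gamma(h_\alpha):\alpha\in\Delta_K\}.$$

**Empirical problem.** Let $n\ge2$. We use the following observations, all independent:

- $n$ draws from $\mathcal D$, giving the empirical version $\hat R(\alpha)$ of $\overline R(\alpha)$;
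- pilot draws $X_{j,1},\dots,X_{j,n}$ from each $P_j$, giving $\hat\Gamma_j(\alpha)=\frac1n\sum_i(h_\alpha-t)(X_{j,i})$;
- correction draws $X'_{j,1},\dots,X'_{j,n}$ from each $P_j$.

For a confidence level $a\in(0,1)$, set
$$s=\sqrt{\frac{\log((4k+2)K/a)}{2n}}.$$

**Remark 1 (On sampling).** Given an i.i.d. sample from $\mathcal D$, take the first $2n$ points of each cell, and return $t$ if some cell has fewer. Conditionally on the cell memberships we are in the model above, so exactness is preserved. If each cell has expected size at least $4n$, Chernoff's bound shows that the fallback has probability at most $ke^{-n/2}$.

### 3.2 Constructing the correction

Let $\mathbf f=(f_0,\dots,f_k)$ be bounded functions. The function
$$x\mapsto\det(\mathbf f(x);P_1\mathbf f;\dots;P_k\mathbf f),$$
where the arguments are rows, has mean zero under every $P_j$, because integration repeats a row. The same holds in expectation if the rows $P_j\mathbf f$ are replaced by independent unbiased estimates. However, the resulting predictor can leave $[0,1]$, and clipping it would restore a bias.

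The identity only needs each row to be unbiased *up to a scalar*. By Wald's identity, a stopped sum has this property. We can therefore stop each sum as soon as it departs from its pilot value, which controls the determinant on every sample.

**Algorithm 1.** Ties are broken by a fixed measurable rule.

1. If $\varepsilon\ge2s$, let $\hat\alpha$ minimize $\hat R(\alpha)$ subject to $\|\hat\Gamma(\alpha)\|\le\varepsilon-s$, and return $\hat h=h_{\hat\alpha}$.
2. Otherwise, let $\hat\alpha$ minimize $\hat R(\alpha)$ subject to $\hat\Gamma(\alpha)=0$. Find the largest $c\ge0$ for which there are $\alpha^1,\dots,\alpha^k\in\Delta_K$ with $\hat\Gamma(\alpha^j)=c\,\mathbf e_j$. If $c<12ks$, return $\hat h=t$.
3. Put $f_0=h_{\hat\alpha}-t$ and $f_j=h_{\alpha^j}-t$. Index the coordinates of $\mathbb R^{k+1}$ by $0,\dots,k$, so that the pilot mean of $\mathbf f$ in cell $j$ is $c\,\mathbf e_j$. For $j\in[k]$, let $\tau_j$ be the first $m\le n$ such that
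$$\Big\|\sum_{i\le m}\big(\mathbf f(X'_{j,i})-c\,\mathbf e_j\big)\Big\|_\infty>2ns,$$
with $\tau_j=n$ if there is none. Set $M_j=\frac1{nc}\sum_{i\le\tau_j}\mathbf f(X'_{j,i})$.
4. With $\zeta=12ks/c$ and $\omega=\zeta/(\underline t+\zeta)$, return
$$\hat h(x)=t+(1-\omega)\det\big(\mathbf f(x);M_1;\dots;M_k\big).$$

Step 1 is a second-order cone program, and Step 2 consists of two linear programs. All are feasible because $t\in\mathcal F$.

### 3.3 Constructing the dictionary

The dictionary of [1] cannot solve $(\mathcal P)$ in general. For example, take DP and the squared loss, and let $Y$ and $G$ be independent given $X$. Every reweighted Bayes predictor then equals $\eta$. If $\eta$ has a nonzero DP gap, the only mixture of $\eta$ and constants that is feasible at $\delta=0$ is $t$.

We start instead from any independently trained estimates $\hat\eta:\mathcal X\to[0,1]$ and $\hat w=(\hat w_1,\dots,\hat w_k)$. Estimating $w_j$ is a regression problem, since $w_j(x)=\mathbb P(\text{cell }j\mid X=x)/\mathbb P(\text{cell }j)$. For $\lambda\in\mathbb R^k$, let $h_\lambda(x)$ be the smallest minimizer over $u\in[0,1]$ of
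$$\hat\eta(x)\ell(u,1)+(1-\hat\eta(x))\ell(u,0)+u\langle\lambda,\hat w(x)\rangle.$$
The *plug-in dictionary* consists of $t$ and the $h_\lambda$ with $\lambda\in\Lambda=\{i/\sqrt n:i\in\mathbb Z,\ |i|\le n\}^k$. For this dictionary,
$$n^{-1/2}\le s\lesssim\sqrt{(k\log n+\log(1/a))/n}.$$

### 3.4 Convergence rates

**Theorem 1 (Distribution-free guarantees).** For every dictionary, every $\mathcal D$, every $n\ge2$ and every $\delta\in[0,1]$, Algorithm 1 returns an element of $\mathcal H$ and is exactly stable:
$$\mathcal C_\Pi(\bar h;t)\le\delta.$$
Moreover, the following hold together with probability at least $1-a$.

1. *Constraint.* $\mathcal C_\Pi(\hat h;t)\le\max(\delta,s^2)$.
2. *Unfairness.* $|P_i\hat h-P_j\hat h|\le\|\mathbf e_i-\mathbf e_j\|_*\max(\varepsilon,s)$ for all $i,j$.
3. *Uniform deployment.* $|\Phi(\hat h;\pi)-t|\le\|\pi\|_*\max(\varepsilon,s)$ for all $\pi\in\Delta_k$.
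4. *Risk.*
$$R(\hat h)\le\nu_{\mathcal F}(\varepsilon)+2s+\frac{14ks}{\underline t\,(\varepsilon+\kappa_{\mathcal F})}.$$
If $\varepsilon\ge2s$, then also $R(\hat h)\le\nu_{\mathcal F}(\varepsilon-2s)+2s$.

**Remark 2 (Comparison with [1]).** Statement 1 has no violation once $\delta\ge s^2$. By (1), the deployment factor $1+|\pi_2-\bar\pi_2|/\sigma$ of [1] improves to $\sqrt{1+(\pi_2-\bar\pi_2)^2/\sigma^2}$. The first risk bound remains informative at $\delta=0$.

The second risk bound recovers the one in [1]. Let $\mathcal F$ include their estimated predictors, whose rates and risks are within $\delta_N$ and $L\rho_N$ of the population ones. For $\varepsilon\ge2s+\delta_N$ we get $R(\hat h)\le\overline\nu((\varepsilon-2s-\delta_N)^2)+L\rho_N+2s$, where $\overline\nu$ is their value function. Their value-continuity lemma turns this into their bound, with $2s$ in place of $\delta_n$ and without $\delta_m$.

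We now compare $\hat h$ with the solution of $(\mathcal P)$ itself.

**Proposition 2 (Growth).** Let $b>0$. There is $\lambda^\star$ with $\|\lambda^\star\|_*\le1/b$ such that
$$\mathcal E(h):=R(h)-R(h^\star)+\langle\lambda^\star,\Gamma(h)-\Gamma(h^\star)\rangle\ge0\quad\text{for all }h\in\mathcal H.$$
The inequality
$$\|h-h^\star\|_{p'}\le B\,\mathcal E(h)^{\gamma/(1+\gamma)}\quad\text{for all }h\in\mathcal H\tag{2}$$
holds in each of the following cases.

- (a) Always, with $(p,\gamma,B)=(1,0,1)$.
- (b) For $\ell(u,y)=(u-y)^2$, with $(p,\gamma,B)=(2,1,1)$.
- (c) For $\ell(u,y)=|u-y|$, with $p=\infty$ and $B=1+B_0$, if $\gamma>0$ and $g^\star=1-2\eta+\langle\lambda^\star,w\rangle$ satisfies $\mathbb P(|g^\star(X)|\le x)\le B_0x^\gamma$ for all $x>0$.

The risk in case (c) is the misclassification probability of the randomized classifier.

**Theorem 2 (End-to-end rates).** Let $b>0$, and let (2) hold with $p\in[1,\infty]$, $\gamma\ge0$ and $B\ge1$. Put $\rho_\eta=\|\hat\eta-\eta\|_p$ and $\rho_w=\max_j\|\hat w_j-w_j\|_p$. With the plug-in dictionary, on the event of Theorem 1,
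$$R(\hat h)-\nu(\varepsilon)\le\Big[4B\Big(2L\rho_\eta+\frac{\rho_w}{\sqrt\delta+\kappa}\Big)\Big]^{1+\gamma}+\frac{42\,ks}{\underline t\,(\sqrt\delta+\kappa)}.$$

The algorithm uses none of $\kappa,\rho_\eta,\rho_w,\gamma,B$. Poor estimates can harm the risk, but they do not affect the fairness guarantees. For the squared loss the regression errors enter quadratically, whereas they enter linearly in [1].

## 4 Lower bounds

Take DP with $k=2$, $t=\frac12$ and $\bar\pi=(\frac12,\frac12)$. Let $\ell(u,y)=|u-y|^q$ with $q\in\{1,2\}$. For $\beta>0$, let $\mathfrak D(\beta,\kappa_0)$ be the set of distributions such that:

- $X$ is uniform on $[0,1]^d$ and the two groups are equally likely;
- $\eta$ and $\mathbb P(G=2\mid X=\cdot)$ have $\beta$-Hölder norm at most one;
- $\mathrm{TV}(P_1,P_2)\ge\kappa_0$.

A procedure now receives $N$ i.i.d. observations in total. Set
$$r_N=N^{-\beta/(2\beta+d)},\qquad \Psi_N=\min\Big\{1,\frac{r_N}{\varepsilon+\kappa_0}\Big\}^q.$$

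**Theorem 3 (Minimax rates).** There are $c_0,C_0>0$, depending only on $\beta,d,\sigma$, such that the following hold for all $N\ge1$ and all $\varepsilon,\kappa_0\ge0$ with $\varepsilon+\kappa_0\le c_0$.

1. *Upper bound.* If $q=1$, or if $q=2$ and $2\beta<d$, some exactly $\delta$-stable procedure, which does not use $\kappa_0$, satisfies
$$\sup_{\mathfrak D(\beta,\kappa_0)}\big(\mathbb ER(\hat h)-\nu(\varepsilon)\big)\le C_0\Psi_N.$$
2. *Lower bound.* Every procedure with $\|\Gamma(\bar h)\|\le\varepsilon+c_0r_N^q$ throughout $\mathfrak D(\beta,\kappa_0)$ satisfies
$$\sup_{\mathfrak D(\beta,\kappa_0)}\big(\mathbb ER(\hat h)-\nu(\varepsilon)\big)\ge c_0\Psi_N.$$

The bounds match without logarithmic factors, uniformly down to $\delta=0$. The lower bound tolerates a violation of $c_0r_N^q$. So in the cases of statement 1, exactness costs nothing in rate compared with a violation of order $\tilde O(N^{-1/2})$.

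Finally, the floor $s^2$ in Theorem 1 is necessary up to its logarithm.

**Proposition 3.** Let $q=1$. There is $c_1=c_1(\beta,d,\sigma)>0$ with the following property. For every $N$ and every procedure, there is $\mathcal D\in\mathfrak D(\beta,c_1)$ under which, with probability at least $1/4$,
$$\mathcal C_\Pi(\hat h;t)\ge c_1/N\quad\text{or}\quad R(\hat h)\ge\nu(0)+c_1.$$

## 5 Conclusion and perspectives

The stability-constrained problem of [1] can be solved over all predictors, with exact validity, at a cost governed by $\sqrt\delta+\kappa$. Some limitations remain. The plug-in dictionary has polynomial size only for fixed $k$. Our bounds do not match for the squared loss when $2\beta\ge d$, and we prove no lower bound under the margin condition. The factor $1/b$ is optimal in the worst case, but the multiplier in the bounds of [3] can be smaller on a given distribution. It would be interesting to find the instance-optimal cost of exactness.

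## References

[1] G. Taturyan, C. Laclau, S. Clémençon. A comprehensive view of fairness through distributional stability. arXiv:2609.37061, 2026.

[2] G. Taturyan, C. Laclau, S. Clémençon. Hidden disparities in ranking: category-aware fairness via distributional stability. arXiv:2610.40182, 2026.

[3] X. Hou, L. Zhang. Finite-sample and distribution-free fair classification: optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477, 2024.

[4] E. Chzhen, M. Hebiri, G. Taturyan. Randomized multi-class classification under system constraints: a unified approach via post-processing. arXiv:2512.14246, 2025.

[5] E. Chzhen, N. Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. *Ann. Statist.*, 2022. arXiv:2007.14265.

[6] K. Yu, J. Lee, D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

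[7] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. *ICML*, 2018.

[8] A. Cotter et al. Training well-generalizing classifiers for fairness metrics and other data-dependent constraints. *ICML*, 2019.

[9] P. Rigollet, X. Tong. Neyman–Pearson classification, convexity and stochastic constraints. *JMLR*, 2011.

[10] A. Menon, R. Williamson. The cost of fairness in binary classification. *Conference on Fairness, Accountability and Transparency*, 2018.

[11] M. Dereziński, M. Warmuth, D. Hsu. Unbiased estimators for random design regression. arXiv:1907.03411, 2019.

[12] R. Niazadeh, R. Paes Leme, J. Schneider. Combinatorial Bernoulli factories. *Bernoulli* 29(2), 2023.

[13] J.-Y. Audibert, A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

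[15] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Organization of the Supplementary Material

- Appendix A establishes the properties of the steering radius.
- Appendix B proves Theorem 1, Proposition 2 and Theorem 2.
- Appendix C proves Theorem 3 and Proposition 3.
- Appendix D treats equalized odds and the other classical criteria.

## A Proofs for Section 2

**Proof of Proposition 1.** If the $P_j$ are linearly dependent, then $\Gamma(\mathcal H)$ lies in a hyperplane. Otherwise, $f\mapsto(P_jf)_j$ maps the bounded functions onto $\mathbb R^k$. Adding to $t$ small combinations of preimages of the $\mathbf e_j$ shows that $\kappa>0$.

Let $k=2$ and $T=\mathrm{TV}(P_1,P_2)>0$. A vector $v$ with $\langle\bar\pi,v\rangle=0$ and $\sigma|v_2-v_1|=\kappa$ belongs to $\Gamma(\mathcal H)$. Since $|P_2h-P_1h|\le T$ on $\mathcal H$, we get $\kappa\le\sigma T$.

Conversely, choose $A$ with $P_2(A)-P_1(A)=T$. For any $v$, the function
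$$h=t+\langle\bar\pi,v\rangle+\frac{v_2-v_1}{T}\Big(\mathbf 1_A-\sum_j\bar\pi_jP_j(A)\Big)$$
has $\Gamma(h)=v$. By (1), $|h-t|\le2\|v\|/(\sigma T)$. Hence $h\in\mathcal H$ whenever $\|v\|\le\underline t\sigma T/2$. ∎

**Lemma 1.**

(a) Let $S,S'$ be compact convex sets containing $0$. If each point of $S$ is within distance $x$ of $S'$, then $\operatorname{rad}(S')\ge\operatorname{rad}(S)-x$.

(b) For $0\le y<z$,
$$\nu_{\mathcal F}(y)\le\nu_{\mathcal F}(z)+\frac{z-y}{z+\kappa_{\mathcal F}}.$$
The same holds for the value $\hat\nu$ and radius $\hat\kappa$ defined from $\hat R$ and $\hat\Gamma$.

*Proof.* By separation, $\operatorname{rad}(S)=\min_{\|\lambda\|_*=1}\max_{v\in S}\langle\lambda,v\rangle$. This gives (a).

For (b), let $\alpha$ be optimal at level $z$, and put $v=\Gamma(h_\alpha)$. Some $\alpha'$ has $\Gamma(h_{\alpha'})=-\kappa_{\mathcal F}v/z$. Mix $\alpha'$ into $\alpha$ with weight $(z-y)/(z+\kappa_{\mathcal F})$. The constraint vector becomes $yv/z$, which has norm at most $y$. The objective lies in $[0,1]$, so it increases by at most the weight. The empirical case is identical. ∎

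## B Details and proofs for Section 3

### B.1 The determinant correction

**Lemma 2.** Condition on all data except the correction draws, and suppose that Algorithm 1 reaches Step 3. Put $\theta=\prod_j(\tau_j/n)$.

(a) On every sample, and for all $y\in\mathbb R^{k+1}$,
$$|\det(y;M_1;\dots;M_k)-\theta y_0|\le\zeta\|y\|_\infty.$$

(b) On every sample, $\hat h=(1-\omega)(t+\theta f_0)+\omega g$ for some $g\in\mathcal H$. In particular, $\hat h\in\mathcal H$.

(c) $\mathbb E\,\Gamma(\hat h)=0$.

*Proof.* (a) Each $f_l$ and each of its pilot means lies in $[-t,1-t]$. The increments in Step 3 therefore have sup norm at most $1$. Also $ns\ge1$, because $n\ge2$. The partial sum at time $\tau_j-1$ has norm at most $2ns$, so the one at time $\tau_j$ has norm at most $3ns$. Thus
$$M_j=\frac{\tau_j}{n}\mathbf e_j+E_j,\qquad \|E_j\|_\infty\le\frac{3s}{c}=\frac{\zeta}{4k}.$$

Expand the determinant according to the set $I\subset[k]$ of rows in which $E_j$ is chosen. The empty set contributes $\theta y_0$. A set of size $m\ge1$ contributes $\prod_{j\notin I}(\tau_j/n)$ times a minor with rows and columns $\{0\}\cup I$. By the Leibniz formula, this minor has absolute value at most $(m+1)!\,\|y\|_\infty(\zeta/4k)^m$. Since $\zeta\le1$,
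$$\sum_{m=1}^k\binom km(m+1)!\Big(\frac\zeta{4k}\Big)^m\le\sum_{m\ge1}(m+1)\Big(\frac\zeta4\Big)^m=\Big(1-\frac\zeta4\Big)^{-2}-1\le\zeta.$$

(b) Let $D(x)=\det(\mathbf f(x);M_1;\dots;M_k)$ and $g=t+\underline t(D-\theta f_0)/\zeta$. By (a), $|g-t|\le\underline t$, so $g\in\mathcal H$. The identity follows from $(1-\omega)\zeta=\omega\underline t$. Finally, $t+\theta f_0$ is a convex combination of $t$ and $h_{\hat\alpha}$.

(c) The event $\{\tau_j\ge i\}$ depends only on $X'_{j,1},\dots,X'_{j,i-1}$. This gives Wald's identity:
$$\mathbb EM_j=\frac1{nc}\sum_{i=1}^n\mathbb P(\tau_j\ge i)\,P_j\mathbf f=\frac{\mathbb E\tau_j}{nc}\,P_j\mathbf f.$$
Each $M_j$ depends only on the draws from cell $j$, so the rows are independent. By multilinearity,
$$\mathbb E[P_jD]=\det(P_j\mathbf f;\mathbb EM_1;\dots;\mathbb EM_k)=0,$$
since $\mathbb EM_j$ is a multiple of the first row. It remains to note that $\Gamma_j(\hat h)=(1-\omega)P_jD$. ∎

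### B.2 Constraint and risk rates

We use Hoeffding's inequalities [14]. If $U_1,\dots,U_n$ are independent and centred, each in an interval of length one, then $\mathbb Ee^{\lambda U_i}\le e^{\lambda^2/8}$ and
$$\mathbb P\Big(\max_{m\le n}\Big|\sum_{i\le m}U_i\Big|>ns\Big)\le2e^{-2ns^2}.$$

**Proof of Theorem 1.** *Exactness.* For $\varepsilon<2s$, either $\hat h=t$ or Lemma 2 applies. In both cases $\hat h\in\mathcal H$, and $\Gamma(\bar h)=\mathbb E\Gamma(\hat h)=0$.

For $\varepsilon\ge2s$, let $Z=\max_\alpha\|\hat\Gamma(\alpha)-\Gamma(h_\alpha)\|_\infty$. The maximum is attained at a vertex of $\Delta_K$. So $Z$ is a maximum of $2kK$ centred sub-Gaussian variables with variance proxy $1/(4n)$, and $\mathbb EZ\le\sqrt{\log(2kK)/(2n)}\le s$. Therefore
$$\|\Gamma(\bar h)\|\le\mathbb E\|\Gamma(\hat h)\|\le\varepsilon-s+\mathbb EZ\le\varepsilon.$$

*The good event.* Apply the maximal inequality to the $(2k+1)K$ sums attached to the dictionary elements, then take convex combinations. With probability at least $1-a$, for all $\alpha$ and $j$,
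$$|\hat R(\alpha)-\overline R(\alpha)|\le s,\qquad \|\hat\Gamma(\alpha)-\Gamma(h_\alpha)\|_\infty\le s,$$
$$\max_{m\le n}\Big|\sum_{i\le m}\big(h_\alpha(X'_{j,i})-P_jh_\alpha\big)\Big|\le ns.$$
We work on this event. Statements 2 and 3 follow from statement 1 and $|\langle\lambda,v\rangle|\le\|\lambda\|_*\|v\|$. It remains to prove statements 1 and 4.

*Case $\varepsilon\ge2s$.* Here $\|\Gamma(\hat h)\|\le\varepsilon$. Every $\alpha$ with $\|\Gamma(h_\alpha)\|\le\varepsilon-2s$ is feasible in Step 1. Together with Lemma 1(b), this gives
$$R(\hat h)\le\overline R(\hat\alpha)\le\nu_{\mathcal F}(\varepsilon-2s)+2s\le\nu_{\mathcal F}(\varepsilon)+2s+\frac{2s}{\varepsilon+\kappa_{\mathcal F}}.$$

*Case $\varepsilon<2s$.* Lemma 1(a) gives $\hat\kappa\ge\kappa_{\mathcal F}-s$. Since $\|\mathbf e_j\|\le1$, we also have $c\ge\hat\kappa$. Hence
$$b_{\mathcal F}:=\varepsilon+\kappa_{\mathcal F}\le3s+\hat\kappa\le3s+c.\tag{3}$$
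If $c<12ks$, then $\Gamma(\hat h)=0$ and $b_{\mathcal F}<15ks$. The claimed risk bound then exceeds one, so it holds.

Suppose that $c\ge12ks$. Each partial sum in Step 3 has norm at most $ns+ms\le2ns$. Thus every $\tau_j$ equals $n$, so $\theta=1$ and $\|P_j\mathbf f-cM_j\|_\infty\le s$. Subtracting $cM_j$ from the first row and applying Lemma 2(a),
$$|\Gamma_j(\hat h)|=(1-\omega)\,|\det(P_j\mathbf f-cM_j;M_1;\dots;M_k)|\le\frac{\underline t(1+\zeta)}{\underline t+\zeta}\,s\le s.$$
This proves statement 1.

By Lemma 2(b) and convexity, $R(\hat h)\le\overline R(\hat\alpha)+\omega$. A minimizer for $\nu_{\mathcal F}(\varepsilon)$ has $\|\hat\Gamma\|\le3s$. So Lemma 1(b) and (3) give
$$\overline R(\hat\alpha)\le\hat\nu(0)+s\le\hat\nu(3s)+\frac{3s}{3s+\hat\kappa}+s\le\nu_{\mathcal F}(\varepsilon)+2s+\frac{3s}{b_{\mathcal F}}.$$
Again by (3),
$$\omega=\frac{12ks}{\underline tc+12ks}\le\frac{12ks}{\underline t\,b_{\mathcal F}}.$$
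Since $3\le2k/\underline t$, statement 4 follows. ∎

### B.3 End-to-end rates

**Proof of Proposition 2.** The function $F(z)=\inf\{R(h):\|\Gamma(h)-z\|\le\varepsilon\}$ is convex, and it takes values in $[0,1]$ on the ball $\|z\|\le b$. It therefore has a subgradient $-\lambda^\star$ at $0$. On that ball, $-\langle\lambda^\star,z\rangle\le F(z)-F(0)\le1$, so $\|\lambda^\star\|_*\le1/b$. For $z=\Gamma(h)-\Gamma(h^\star)$ we have
$$R(h)\ge F(z)\ge R(h^\star)-\langle\lambda^\star,z\rangle,$$
which is $\mathcal E(h)\ge0$.

Case (a) says $|h-h^\star|\le1$.

In case (b), $\mathcal E(h)=\|h-h^\star\|_2^2+A(h-h^\star)$ for a linear form $A$. Since $\mathcal E\ge0$ on the segment from $h^\star$ to $h$, we have $A(h-h^\star)\ge0$.

In case (c), $\mathcal E(h)=\mathbb E[g^\star(h-h^\star)]$. Nonnegativity forces $h^\star=\mathbf 1\{g^\star<0\}$ almost surely on $\{g^\star\ne0\}$. Hence $\mathcal E(h)=\mathbb E[|g^\star||h-h^\star|]$, and
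$$\|h-h^\star\|_1\le B_0x^\gamma+\mathcal E(h)/x\quad\text{for all }x>0.$$
Let $x$ decrease to $\mathcal E(h)^{1/(1+\gamma)}$. ∎

Put $\iota=(k+1)/\sqrt n$, so that $\iota\le2ks$.

**Lemma 3 (Approximation).** Suppose $\rho_w\le1$. For every $h\in\mathcal H$, there is a mixture $\alpha$ of the plug-in dictionary such that, with $V=\sum_l\alpha_l\|h_l-h\|_{p'}\le1$,
$$\overline R(\alpha)\le R(h)+2L\rho_\eta V+\iota,\qquad \|\Gamma(h_\alpha)-\Gamma(h)\|\le\rho_wV+\iota.$$

*Proof.* For $g\in\mathcal H$, define
$$\tilde R(g)=\mathbb E[\hat\eta\,\ell(g,1)+(1-\hat\eta)\ell(g,0)]\in[0,1],\qquad z(g)=\mathbb E[\hat w\,(g-h)].$$
Since $\|\hat w_j\|_1\le1+\rho_w$, we have $z(g)\in[-2,2]^k$.

Given $\lambda\in[-\sqrt n,\sqrt n]^k$, choose $\lambda'\in\Lambda$ with $\|\lambda-\lambda'\|_\infty\le1/(2\sqrt n)$. Pointwise optimality of $h_{\lambda'}$ gives $\tilde R(h_{\lambda'})+\langle\lambda',z(h_{\lambda'})\rangle\le\tilde R(h)$. Hence
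$$\min_l\{\tilde R(h_l)+\langle\lambda,z(h_l)\rangle\}\le\tilde R(h)+k/\sqrt n.$$
By von Neumann's minimax theorem on $\Delta_K\times[-\sqrt n,\sqrt n]^k$, some $\alpha$ satisfies
$$\sum_l\alpha_l\tilde R(h_l)+\sqrt n\sum_j|z_j(h_\alpha)|\le\tilde R(h)+k/\sqrt n.$$
Thus $\sum_l\alpha_l\tilde R(h_l)\le\tilde R(h)+\iota$ and $\|z(h_\alpha)\|_\infty\le\iota$.

By Assumption 1 and Hölder's inequality,
$$|(R-\tilde R)(h_l)-(R-\tilde R)(h)|\le2L\rho_\eta\|h_l-h\|_{p'},$$
$$|\Gamma_j(h_l)-\Gamma_j(h)-z_j(h_l)|\le\rho_w\|h_l-h\|_{p'}.$$
Averaging these with weights $\alpha_l$ gives both claims. ∎

**Proof of Theorem 2.** If $\rho_w>b/4$ or $\iota>b/4$, the claimed bound exceeds one. Assume otherwise. Lemmas 3 and 1(a) give $\kappa_{\mathcal F}\ge\kappa-b/2$, so $\varepsilon+\kappa_{\mathcal F}\ge b/2$.

Apply Lemma 3 to $h^\star$. Put $\rho=2L\rho_\eta+\rho_w/b$ and $T=\rho V+3\iota/b$. Since $\|\lambda^\star\|_*\le1/b$ and $b\le2$,
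$$\sum_l\alpha_l\mathcal E(h_l)\le2L\rho_\eta V+\iota+\frac{\rho_wV+\iota}{b}\le T.$$
By (2) and Jensen's inequality, $V\le BT^{\gamma/(1+\gamma)}$. Thus $T\le B\rho T^{\gamma/(1+\gamma)}+3\iota/b$. One of the two terms on the right is at least $T/2$, so
$$T\le\max\{(2B\rho)^{1+\gamma},\,6\iota/b\}.$$

The mixture $\alpha$ is feasible at level $\varepsilon+\rho_wV+\iota$. By Lemma 1(b),
$$\nu_{\mathcal F}(\varepsilon)\le\overline R(\alpha)+\frac{2(\rho_wV+\iota)}{b}\le\nu(\varepsilon)+2T.$$
Statement 4 of Theorem 1 now yields
$$R(\hat h)-\nu(\varepsilon)\le(4B\rho)^{1+\gamma}+\frac{12\iota}{b}+2s+\frac{28ks}{\underline tb}.$$
Since $\iota\le2ks$, $\underline t\le\frac12$ and $b\le2$, the last three terms sum to at most $42ks/(\underline tb)$. ∎

## C Proofs for Section 4

In this appendix, implicit constants depend only on $\beta,d,\sigma$. We put $J=\lceil N^{1/(2\beta+d)}\rceil$.

### C.1 Upper bound in Theorem 3

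For $N<20$, return $t$. Otherwise put $n=\lfloor N/10\rfloor$. Use $n$ observations for $\hat\eta$ and $\hat w$, another $n$ for $\hat R$, and $8n$ for the cell samples as in Remark 1. Run Algorithm 1 with the plug-in dictionary and $a=1/n$. This procedure is exactly stable by Theorem 1, after averaging over the dictionary and the cell memberships.

On $\mathfrak D(\beta,\kappa_0)$, the functions $\eta$ and $w_j$ are the regression functions of $Y$ and $2\cdot\mathbf 1\{G=j\}$. Take an orthonormal basis of the piecewise polynomials of degree less than $\beta$ on $J^d$ equal cubes. Estimate each coefficient by its sample mean, and clip $\hat\eta$ to $[0,1]$. Each of the $O(J^d)$ coefficients has variance at most $4/n$. By Taylor's theorem, the bias is $O(J^{-\beta})$. The mean squared $L^2$ errors are therefore $O(r_N^2)$.

The excess risk is always at most one, so we may assume $\varepsilon+\kappa_0>0$. Proposition 1 gives $\varepsilon+\sigma\kappa_0/4\le b\le2$. Theorem 2 with $(p,\gamma,B)=(q,q-1,1)$ gives
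$$\mathbb ER(\hat h)-\nu(\varepsilon)\lesssim\Big(\frac{r_N}{b}\Big)^q+\frac1b\sqrt{\frac{\log N}{N}}+\frac1N.$$
Under the stated condition on $q$, we have $\sqrt{\log N/N}\lesssim r_N^q$. The first term therefore dominates, and the claim follows. ∎

### C.2 Lower bound in Theorem 3

We use Assouad's method [15].

**Construction.** Fix a nonzero smooth $\varphi$, supported in $(0,1)^d$ and odd under $x_1\mapsto1-x_1$. Put $\psi(x)=\varphi(2x)$ and $r=J^{-\beta}\asymp r_N$. Divide $[\frac12,1]^d$ into $J^d$ equal cubes with lower corners $x^i$. For $\xi\in\{\pm1\}^{J^d}$, put
$$\varphi_i(x)=r\varphi(2J(x-x^i)),\qquad \chi_\xi=\sum_i\xi_i\varphi_i.$$
The functions $\psi$ and $\chi_\xi$ have disjoint supports. They and their signs have integral zero, and $\|\chi_\xi\|_p=r\|\psi\|_p$.

Scale $\varphi$ so that $|\varphi|\le\frac14$, and so that $\psi$ and $z\psi+\chi_\xi$ have Hölder norm at most one for all $J$, $\xi$ and $z\in[0,2]$. In particular, $\|\psi\|_2^2\le\|\psi\|_1$. Set
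$$\varepsilon_0=\frac{\varepsilon}{2\sigma},\qquad \varepsilon_1=\frac{c_0r_N^q}{2\sigma},\qquad z=r+\frac{4\varepsilon_0+\kappa_0}{\|\psi\|_2^2},\qquad \phi_\xi=z\psi+\chi_\xi.$$
Choose $c_0$ small enough that $z\le2$ and $\varepsilon_1\le r^q\|\psi\|_2^2/128$.

Under $\mathcal D_\xi$, let $X$ be uniform, and let $Y$ and $G$ be independent given $X$, with
$$\eta=\frac{1+\psi}2,\qquad \mathbb P(G=2\mid X)=\frac{1+\phi_\xi(X)}2.$$
The group densities are $1\mp\phi_\xi$. Hence $\mathrm{TV}(P_1,P_2)=\|\phi_\xi\|_1\ge\kappa_0$, and $\mathcal D_\xi\in\mathfrak D(\beta,\kappa_0)$.

Write $u=h-\frac12$. By (1),
$$\mathcal C_\Pi(h;t)=\Big(\int u\Big)^2+4\sigma^2\Big(\int\phi_\xi u\Big)^2.\tag{4}$$
The hypothesis on the procedure therefore implies
$$\mathbb E_\xi\int\phi_\xi\hat u\le\varepsilon_0+\varepsilon_1.\tag{5}$$

Suppose that $\xi$ and $\xi'$ differ only at $i$. The conditional group probabilities lie in $[\frac14,\frac34]$, so
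$$\mathrm{KL}(\mathcal D_\xi^{\otimes N},\mathcal D_{\xi'}^{\otimes N})\le\tfrac{16}3N\|\varphi_i\|_2^2\le\tfrac13NJ^{-2\beta-d}\le\tfrac13.$$
By Pinsker's inequality,
$$\mathrm{TV}(\mathcal D_\xi^{\otimes N},\mathcal D_{\xi'}^{\otimes N})\le\tfrac12.\tag{6}$$
Below, $\mathbf E$ averages over a uniform $\xi$ and over the sample.

**Case $q=1$.** Here $R(h)=\frac12-\int\psi u$. Let
$$u_\xi=y\operatorname{sign}\psi-\tfrac12\operatorname{sign}\chi_\xi,\qquad y=\frac{\varepsilon_0+r\|\psi\|_1/2}{z\|\psi\|_1}\le\frac12.$$
Then $|u_\xi|\le\frac12$, $\int u_\xi=0$ and $\int\phi_\xi u_\xi=\varepsilon_0$. By (4), $\frac12+u_\xi$ is feasible, so
$$\nu(\varepsilon)\le\frac12-\frac{\varepsilon_0+r\|\psi\|_1/2}{z}.$$
The statistic $\int\varphi_i\hat u$ ranges over an interval of length $\|\varphi_i\|_1$. Pairing neighbouring sign vectors and using (6), we get $|\mathbf E[\xi_i\int\varphi_i\hat u]|\le\|\varphi_i\|_1/4$. Summing over $i$ and using (5),
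$$z\,\mathbf E\int\psi\hat u\le\varepsilon_0+\varepsilon_1+r\|\psi\|_1/4.$$
The average excess risk is thus at least $(r\|\psi\|_1/4-\varepsilon_1)/z\ge r\|\psi\|_1/(8z)$.

**Case $q=2$.** Here $R(h)=\|u-\psi/2\|_2^2$ up to an additive constant. Let
$$u_\xi=\frac\psi2-\lambda\phi_\xi,\qquad \lambda=\frac{z/2-\varepsilon_0/\|\psi\|_2^2}{z^2+r^2}\in\Big[\frac1{8z},\frac1{2z}\Big].$$
Again $|u_\xi|\le\frac12$, $\int u_\xi=0$ and $\int\phi_\xi u_\xi=\varepsilon_0$. Comparing with this feasible predictor and expanding the square,
$$R(\hat h)-\nu(\varepsilon)\ge\|\hat u-u_\xi\|_2^2-2\lambda\Big(\int\phi_\xi\hat u-\varepsilon_0\Big).$$
On cube $i$ we have $u_\xi=-\lambda\xi_i\varphi_i$. The squared distances on that cube from any function to $\lambda\varphi_i$ and $-\lambda\varphi_i$ sum to at least $2\lambda^2\|\varphi_i\|_2^2$. Pairing neighbours and using (6),
$$\mathbf E\|\hat u-u_\xi\|_2^2\ge\tfrac12\lambda^2r^2\|\psi\|_2^2.$$
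Since $\lambda\ge1/16$, we have $2\lambda\varepsilon_1\le\frac14\lambda^2r^2\|\psi\|_2^2$. By (5), the average excess risk is at least $r^2\|\psi\|_2^2/(256z^2)$.

In both cases the bound is of order $(r/z)^q\asymp\Psi_N$. Decreasing $c_0$ if necessary gives the claim. ∎

### C.3 Proof of Proposition 3

Let $\chi$ be the translate of $\psi$ to $[\frac12,1]^d$. Define $\mathcal D_\pm$ as above, but with
$$\eta=\frac{1+\chi}2,\qquad \phi_\pm=\psi\pm\frac{\chi}{\sqrt N}.$$
Put $c_1=\sigma^2\|\psi\|_1^2/4\le\|\psi\|_1/4$. Both distributions belong to $\mathfrak D(\beta,c_1)$. The computation leading to (6) shows that their $N$-fold products are at total variation distance at most $\frac12$.

Under $\mathcal D_\pm$, the function $u=\frac12\operatorname{sign}\chi\mp\frac1{2\sqrt N}\operatorname{sign}\psi$ has constraint value zero. Hence $\nu(0)\le\frac12-\frac12\|\psi\|_1$.

If $R(h)<\nu(0)+c_1$ under either distribution, then $\int\chi u>\|\psi\|_1/4$, and so
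$$\int(\phi_+-\phi_-)u>\frac{\|\psi\|_1}{2\sqrt N}.$$
By (4), $\mathcal C_\Pi(h;t)>c_1/N$ under at least one of the two distributions. Thus no predictor avoids both alternatives of the proposition under both distributions. The two probabilities of avoiding them sum to at most $\frac32$, so one of them is at most $\frac34$. ∎

## D Extension to Equalized Odds

Consider two groups, and let $P_{g,y}$ be the law of $X$ given $G=g$ and $Y=y$. Assume that these four cells have positive probability. Take $k=2$ constraints, indexed by $y\in\{0,1\}$, and set
$$\mu_y=\tfrac12(P_{2,y}-P_{1,y}),\quad \Gamma(h)=(\mu_0h,\mu_1h),\quad w_y=\frac{d\mu_y}{dP_X},\quad \|\cdot\|=\|\cdot\|_\infty,\quad t=\tfrac12.$$
The equalized odds gap is $2\|\Gamma(h)\|$. The constant $t$ no longer constrains the prediction level. Define $\nu$ and $\kappa$ from this $\Gamma$. As in Proposition 1, $\kappa>0$ exactly when $\mu_0$ and $\mu_1$ are linearly independent.

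Draw pilot and correction samples from all four cells. In Algorithm 1, replace each evaluation $f(X_{j,i})$ by
$$\tfrac12\big(f(X_{2,y,i})-f(X_{1,y,i})\big),$$
and do the same for the correction draws.

**Corollary 1.** For every distribution and every $n\ge2$, the mean predictor $\bar h$ has equalized odds gap at most $2\varepsilon$. In particular, for $\varepsilon=0$, the prediction $\hat Y$ for a new individual is exactly independent of $G$ given $Y$. With probability at least $1-a$, the gap of $\hat h$ is at most $2\max(\varepsilon,s)$, and the risk bounds of Theorems 1 and 2 hold under their respective hypotheses.

*Proof.* Lemma 1 and Appendix B use only the following facts.

- Each observation is a linear functional of $f$ whose mean at $f=h-t$ is the relevant coordinate of $\Gamma(h)$.
- Observations are independent, and identically distributed within each constraint.
- On functions $h-t$ with $h\in\mathcal H$, they lie in a fixed interval of length one containing $0$.
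- Each $w_j$ is bounded with $\|w_j\|_1\le1$.
- The norm satisfies $\|\cdot\|\le\|\cdot\|_\infty$, and $\|\cdot\|_*$ is its dual.

All of these hold here. ∎

Keeping only $\mu_1$ gives the same result for classical equal opportunity. Using the single measure $\frac12(P_2-P_1)$ gives it for classical demographic parity, with $\kappa=\frac12\mathrm{TV}(P_1,P_2)$.
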